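\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\Mmn}{{\bb M}_{m\times n}(\bb R)}
\newcommand{\bN}{{\bf N}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bS}{{\bf \Sigma}}
\renewcommand{\theenumi}{\alph{enumi}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Global Normal Forms for\\ Indefinite Least Squares Stationary Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear-quadratic cost with arbitrary symmetric weights, up to a real analytic change of coordinates on the entire set of stabilizing gains. If the cost has a stationary point of any kind, such as the saddle point of a zero-sum game, then it is globally a quadratic form. If it is bounded below and has no stationary point, then it is an exponential. For generic weights, it is either a nondegenerate quadratic form or a linear function. We also give a policy gradient flow that drives the cost to its infimum, whether or not a minimizer exists.
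\end{abstract}

\section{Introduction}
\label{sec:intro}
Linear-quadratic control started from positive weights~\cite{kalman}, and Willems showed how much of the theory survives without this restriction~\cite{willems}. Indefinite weights are the rule in dynamic games and robust control. They are classically treated through the Riccati equation and the Popov function~\cite{lancaster,ionescu}.

A more recent line of work regards the cost as a function $f$ on the set $\ca S$ of stabilizing gains. For the standard linear-quadratic regulator (LQR), gradient methods find the minimizer of this nonconvex function~\cite{fazel,bu2019lqr}. Bu and Mesbahi~\cite{bu2020} proved the same for indefinite weights, assuming that $f$ has a strict local minimizer. They also pointed out that an indefinite cost can stay finite at the boundary of $\ca S$.

The good behavior of LQR is usually explained by a change of variables, such as a convex lifting~\cite{zheng}. The strongest statement of this kind that we know is due to Sontag~\cite[Cor.~7.4]{sontag}, who builds on the work of Boumal, Criscitiello and Rebjock~\cite{boumal}: a smooth diffeomorphism turns the standard continuous-time LQR cost into a constant plus a squared norm. These results rest on gradient dominance relative to a minimum. They do not cover a cost without a minimizer, for instance the nonconvex-nonconcave cost of a zero-sum game~\cite{zhang,bu2019games}.

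In this note we drop the assumption of~\cite{bu2020} and take the name of the problem literally. \emph{Is the indefinite least squares cost, in suitable global coordinates on $\ca S$, an indefinite sum of squares? When it is not, what is it?} Knowing the stationary points does not answer this.\footnote{The only stationary point of $x^2+y^2(1+x)^3$ is a nondegenerate local minimum, yet this function is unbounded below. Broughton's polynomial $x+x^2y$ has no stationary point, yet its zero set has three components.} We construct analytic diffeomorphisms $K\mapsto W$, from $\ca S$ onto the space of all $m\times n$ matrices, in which $f$ equals
\begin{enumerate}
\item $f(K_*)+\Tr(W^\top H_*W)$, if $f$ has a stationary point $K_*$; here $H_*=R+B^\top X_*B$ may be indefinite or singular;
\item $\inf f+e^{W_{11}}$, if $f$ is bounded below and has no stationary point;
\item $W_{11}$, if an eigenvalue of the Popov function has opposite signs at $z=1$ and at another point of the unit circle.
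\end{enumerate}
The first two forms cover every problem with a finite optimal value. The first and third cover all weights outside an algebraic hypersurface. The first diffeomorphism is given by an explicit differential equation with a rational right-hand side, and it serves at once for all weights that make $K_*$ stationary.

We fix notation in \S\ref{sec:notation} and develop the properties of the cost in \S\ref{sec:setup}. The normal forms, and their consequence for policy gradient, are proved in \S\ref{sec:normal}. An example exhibiting all three forms appears in \S\ref{sec:example}, and \S\ref{sec:conclusion} describes the case that remains open.

\section{Notation and Preliminaries}
\label{sec:notation}
The space $\Mmn$ of real $m\times n$ matrices carries the inner product $\langle U,V\rangle=\Tr(U^\top V)$ and the norm $\|\cdot\|_F$; the spectral norm is $\|\cdot\|$. Eigenvalues of a symmetric matrix are ordered as $\lambda_1\le\lambda_2\le\cdots$. A matrix is Schur if its spectral radius is less than one. Recall that $F$ is Schur whenever $P-F^\top PF\succ0$ for some $P\succeq0$. ``Analytic'' means real analytic. We use three standard facts.

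\smallskip\noindent
{\bf F1} (see~\cite{vdd}). Sets defined by polynomial inequalities and quantifiers are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. A semialgebraic map onto an interval has a right inverse that is $C^1$ outside finitely many points.

\smallskip\noindent
{\bf F2} (see~\cite[\S\S2--3]{milnorMorse} and~\cite[\S2.5]{hirsch}). Suppose that an analytic manifold of dimension $d$ carries a smooth function with compact sublevel sets and exactly one critical point, which is nondegenerate. Then it is analytically diffeomorphic to $\bb R^d$.\footnote{A Morse chart extends to a smooth diffeomorphism onto $\bb R^d$ along a gradient-like flow. By the Grauert--Morrey theorem, diffeomorphic analytic manifolds are analytically diffeomorphic.}

\smallskip\noindent
{\bf F3} (see~\cite{bottcher}). A block Toeplitz operator on $\ell^2(\bb N)$ is Fredholm if its symbol is continuous and nonsingular on the unit circle.

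\section{Problem Setup}
\label{sec:setup}
Let $x_{k+1}=Ax_k+Bu_k$ be a stabilizable system with $n$ states and $m$ inputs. Put $A_K=A-BK$ and
\[
\ca S=\{K\in\Mmn: A_K\text{ is Schur}\}.
\]
The stage cost of $\zeta=(x,u)$ is $\zeta^\top C\zeta$, where the \emph{weight}
\[
C=\begin{pmatrix}Q&S^\top\\ S&R\end{pmatrix}
\]
is any real symmetric matrix.\footnote{In~\cite{bu2020}, $S=0$. Our proofs use auxiliary weights with cross terms even in that case.} We write
\begin{align*}
E&=\begin{pmatrix}I&0\end{pmatrix},& G&=\begin{pmatrix}A&B\end{pmatrix},\\
J_K&=\begin{pmatrix}I\\-K\end{pmatrix},& L_K&=\begin{pmatrix}K&I\end{pmatrix},
\end{align*}
so that $EJ_K=I$, $GJ_K=A_K$ and $L_KJ_K=0$. Fix the covariance $\bS\succ0$ of the initial state. For $K\in\ca S$, let $X_K$ and $Y_K$ solve
\begin{align}
X_K&=A_K^\top X_KA_K+J_K^\top CJ_K,\label{eq:X}\\
Y_K&=A_KY_KA_K^\top+\bS.\label{eq:Y}
\end{align}
The cost of the policy $u_k=-Kx_k$ is
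\[
f(K)=\Tr(X_K\bS)=\Tr(CJ_KY_KJ_K^\top).
\]
It is linear in $C$, and it is a rational function of $K$ without poles in the open semialgebraic set $\ca S$. A zero-sum game is the case $B=(B_1\ B_2)$, $R=\mathrm{diag}(R_1,-R_2)$, with the gains of both players stacked in $K$.

We write $f\simeq p$ if $f=p\circ\Psi$ for an analytic diffeomorphism $\Psi$ from $\ca S$ onto $\Mmn$.

\subsection{Analytical properties of the cost}
Define
\begin{gather*}
H_K=R+B^\top X_KB,\qquad \bN_K=RK-S-B^\top X_KA_K,\\
\bM_K=L_K^\top\bN_K.
\end{gather*}
When a second cost $g$ is present, its matrices carry the superscript $g$. Parts (a) and (b) below are the usual completion of squares; compare~\cite{bu2019lqr,bu2020}.

\begin{proposition}
\label{prop:basic}
Let $K,\tilde K\in\ca S$ and $\Delta=\tilde K-K$.
\begin{enumerate}
\item One has
\begin{multline}
\label{eq:square}
C+G^\top X_KG-E^\top X_KE\\
=L_K^\top H_KL_K-\bM_KE-E^\top\bM_K^\top.
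\end{multline}
\item $\nabla f(K)=2\bN_KY_K$, so $K$ is stationary if and only if $\bM_K=0$. In that case
\begin{equation}
\label{eq:gap}
f(\tilde K)=f(K)+\Tr(H_K\Delta Y_{\tilde K}\Delta^\top),
\end{equation}
and the Hessian at $K$ is $\Delta\mapsto2H_K\Delta Y_K$. If moreover $H_K\succeq0$, then $X_{\tilde K}\succeq X_K$.
\item Every $K\in\ca S$ is stationary for the weight
\[
C_K=C+\bM_KE+E^\top\bM_K^\top,
\]
and the matrices $X_K$, $H_K$ are the same for $C_K$ as for $C$.
\item Let $g$ be the cost of a weight $C^g\succ0$. Then $g$ has compact sublevel sets, and $\|\bM^g_K\|_F\le\beta g(K)$ on $\ca S$ for some constant $\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\zeta=J_Kx+(0,v)$, where $v=L_K\zeta$. Then $G\zeta=A_Kx+Bv$. By~\eqref{eq:X}, the quadratic form on the left of~\eqref{eq:square} equals $v^\top H_Kv-2v^\top\bN_Kx$, which proves (a).

Multiply~\eqref{eq:square} by $J_{\tilde K}^\top$ and $J_{\tilde K}$. Since $L_KJ_{\tilde K}=-\Delta$,
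\begin{multline*}
X_{\tilde K}-X_K=A_{\tilde K}^\top(X_{\tilde K}-X_K)A_{\tilde K}\\
+\Delta^\top\bN_K+\bN_K^\top\Delta+\Delta^\top H_K\Delta.
\end{multline*}
Pairing with $Y_{\tilde K}$ gives
\[
f(\tilde K)-f(K)=2\langle\bN_K,\Delta Y_{\tilde K}\rangle+\Tr(H_K\Delta Y_{\tilde K}\Delta^\top).
\]
These two identities imply (b).

For (c), $J_K^\top\bM_K=0$ shows that $X_K$ is unchanged. The block $R$ is also unchanged, while $S$ becomes $S+\bN_K$. The new $\bN_K$ is therefore zero.

For (d), put $P=X_K^g$. Then
\[
\lambda_1(C^g)\,J_K^\top J_K\preceq P,\qquad \|P\|\le g(K)/\lambda_1(\bS).
\]
So $(K,P)$ is bounded on a sublevel set. Any limit point satisfies~\eqref{eq:X} with a positive definite last term, and hence its gain is in $\ca S$. This gives compactness. Next, multiplying~\eqref{eq:square} on the right by $J_K$ yields
\[
\bM^g_K=E^\top P-G^\top PA_K-C^gJ_K.
\]
Here $\|PA_K\|\le\|P\|$ because $A_K^\top PA_K\preceq P$. Also $\|J_K\|\le\|J_K\|^2\le\|P\|/\lambda_1(C^g)$. The bound follows.
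\end{proof}

Part (d) singles out the rescaled gradient
\[
{\bf d}(K)=(I+KK^\top)\bN_KY_K^{-1}=L_K\bM_KY_K^{-1}.
\]
For any cost $g$ we have $\langle\nabla g,{\bf d}\rangle=2\langle\bM^g_K,\bM_K\rangle$. Hence, for $g$ as in (d),
\begin{equation}
\label{eq:d}
\begin{aligned}
\langle\nabla f,{\bf d}\rangle&=2\|\bM_K\|_F^2,\\
|\langle\nabla\log g,{\bf d}\rangle|&\le2\beta\|\bM_K\|_F.
\end{aligned}
\end{equation}
These estimates will replace the coercivity that $f$ lacks.

\subsection{A sign condition and almost stationary gains}
For $|z|=1$, let $\ca V_z=\ker(zE-G)\subseteq\bb C^{n+m}$. For every $K\in\ca S$, the map $L_K\colon\ca V_z\to\bb C^m$ is bijective, because the equation defining $\ca V_z$ reads $(zI-A_K)x=BL_K\zeta$. The compression of $C$ to $\ca V_z$ is the Popov function, written in an orthonormal basis. Its eigenvalues
\[
\theta_1(z)\le\dots\le\theta_m(z)
\]
are continuous in $z$. We say that $C$ has a \emph{sign change} if
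\begin{equation}
\label{eq:sign}
\theta_i(1)\,\theta_i(z_0)<0\quad\text{for some $i$ and some $|z_0|=1$.}
\end{equation}
Part (a) below is a classical necessary condition in Riccati theory~\cite{lancaster,ionescu}.

\begin{proposition}
\label{prop:almost}
The following statements hold.
\begin{enumerate}
\item If $K$ is stationary, then the compression of $C$ to $\ca V_z$ has the inertia of $H_K$ for every $|z|=1$.
\item If $C$ has a sign change, then $\inf_{K\in\ca S}\|\bM_K\|>0$.
\item If $f$ is bounded below, then $H_K\succeq0$ on $\ca S$. Moreover, $\bM_{K_j}\to0$ implies $f(K_j)\to\inf f$.
\end{enumerate}
\end{proposition}

\begin{proof}
The form $G^\top X_KG-E^\top X_KE$ vanishes on $\ca V_z$. When $\bM_K=0$, \eqref{eq:square} thus shows that $C$ and $L_K^\top H_KL_K$ define the same form on $\ca V_z$. This proves (a).

Apply (a) to the weight $C_K$. The $i$th eigenvalue of its compression has the same sign at $1$ and at $z_0$. Since $\|C_K-C\|\le2\|\bM_K\|$, Weyl's inequality gives
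\[
2\|\bM_K\|\ge\min\{|\theta_i(1)|,|\theta_i(z_0)|\},
\]
which proves (b).

For (c), let $g$ be the cost of the weight $I$ and let $\varepsilon>0$. The cost $f+\varepsilon g$ has compact sublevel sets, so it has a minimizer. Its matrix $H$ is positive semidefinite there, by the formula for the Hessian. The last claim of Proposition~\ref{prop:basic}(b) then gives $H_K+\varepsilon H_K^g\succeq0$ for all $K\in\ca S$. Letting $\varepsilon\to0$ yields $H_K\succeq0$.

Now let $f_j$ be the cost of the weight $C_{K_j}$. By Proposition~\ref{prop:basic}(c) and~\eqref{eq:gap}, $K_j$ minimizes $f_j$. As $C_{K_j}\to C$, for each fixed $K\in\ca S$ we get
\[
f(K_j)=f_j(K_j)\le f_j(K)\to f(K).
\]
Hence $\limsup f(K_j)\le\inf f$.
\end{proof}

\section{Global Normal Forms of the Cost}
\label{sec:normal}
We begin with a cost that has a stationary point $K_*$, and we use the subscript $*$ for quantities evaluated there. By~\eqref{eq:gap}, $f$ depends on $K$ only through
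\[
\Gamma(K)=(K-K_*)Y_K(K-K_*)^\top.
\]
The task is to factor $\Gamma(K)=WW^\top$ so that $K\mapsto W$ is a diffeomorphism. The key object is the cross-covariance $Z_K$ of the two closed loops, which is the unique solution of
\begin{equation}
\label{eq:Z}
Z_K=A_*Z_KA_K^\top+\bS.
\end{equation}
It yields a vector field along which $\Gamma$ is homogeneous of degree two.\footnote{Obtaining a local normal form from such an ``Euler-like'' field is a known technique; see~\cite{meinrenken}. What is specific here is the field itself, and the fact that it can be integrated on all of $\ca S$.}

\begin{theorem}[Quadratic Normal Form]
\label{thm:quadratic}
Let $K_*\in\ca S$. For every $W\in\Mmn$, the equation
\begin{equation}
\label{eq:euler}
s\,\frac{dK}{ds}=(K-K_*)Z_KY_K^{-1}
\end{equation}
has a unique analytic solution $K\colon[0,1]\to\ca S$ with $K(0)=K_*$ and $K'(0)=WY_*^{-1/2}$. The map $W\mapsto K(1)$ is an analytic diffeomorphism from $\Mmn$ onto $\ca S$, and $\Gamma(K(1))=WW^\top$. Consequently, for every weight that makes $K_*$ stationary,
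\[
f\simeq f(K_*)+\Tr(W^\top H_*W).
\]
\end{theorem}

\begin{proof}
Put $\Delta=K-K_*$ and drop the subscript $K$ from $Y$ and $Z$.

\emph{Homogeneity.} Let a dot denote the derivative along the vector field $\dot K=\Delta ZY^{-1}$. Since $-B\Delta=A_K-A_*$, equation~\eqref{eq:Z} gives
\[
\dot A_KYA_K^\top=(A_K-A_*)ZA_K^\top=A_KZA_K^\top-Z+\bS.
\]
Differentiating~\eqref{eq:Y}, we find that $D=\dot Y+Z+Z^\top$ solves $D=A_KDA_K^\top+2\bS$. Hence $D=2Y$, and
\begin{equation}
\label{eq:homog}
\dot\Gamma=\Delta(Z+\dot Y+Z^\top)\Delta^\top=2\Gamma.
\end{equation}

\emph{Compactness.} We claim that $\ca S_\gamma=\{K\in\ca S:\Tr\Gamma(K)\le\gamma\}$ is compact. On this set $\|\Delta\|_F^2\le\gamma/\lambda_1(\bS)$. The matrices $F_k=A_K^k\bS^{1/2}$ satisfy $F_{k+1}=A_*F_k-B\Delta F_k$, with
\[
\sum_k\|F_k\|_F^2=\Tr Y,\qquad \sum_k\|\Delta F_k\|_F^2=\Tr\Gamma.
\]
By Young's convolution inequality,
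\[
\sqrt{\Tr Y}\le\Big(\sqrt{\Tr\bS}+\|B\|\sqrt\gamma\Big)\sum_{k\ge0}\|A_*^k\|.
\]
So $(K,Y)$ is bounded on $\ca S_\gamma$. Every limit point satisfies~\eqref{eq:Y}, so its gain is stabilizing. The claim follows.

\emph{The chart.} Substituting $K=K_*+sU$ turns~\eqref{eq:euler} into
\begin{equation}
\label{eq:regular}
\frac{dU}{ds}=U\,\frac{ZY^{-1}-I}{s}
\end{equation}
on the open set $\Omega=\{(s,U):K_*+sU\in\ca S\}$. Since $Z=Y$ at $K=K_*$, the numerator vanishes at $s=0$. The right-hand side of~\eqref{eq:regular} is therefore analytic on all of $\Omega$.

By~\eqref{eq:homog}, the matrix $UYU^\top=\Gamma/s^2$ is constant along solutions; by continuity this includes $s=0$. Let $\gamma$ be its trace. For $0\le s\le1$, a solution then satisfies
\[
\|U\|_F^2\le\gamma/\lambda_1(\bS),\qquad K_*+sU\in\ca S_\gamma,
\]
so it stays in a compact subset of $\Omega$. Thus every solution starting at $s=0$ or at $s=1$ exists on all of $[0,1]$.

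It follows that $U(0)\mapsto U(1)$ is an analytic diffeomorphism between the two slices of $\Omega$, which are $\Mmn$ and $\ca S-K_*$. With $U(0)=WY_*^{-1/2}$, the conserved matrix gives $\Gamma(K(1))=WW^\top$. The formula for $f$ now follows from~\eqref{eq:gap}.
\end{proof}

The theorem determines the topology of the landscape. Let $H_*$ have $q$ negative eigenvalues. Then $\{f<c\}$ is contractible for $c>f(K_*)$. For $c\le f(K_*)$, it has the homotopy type of a sphere of dimension $nq-1$, and it is empty if $q=0$. We also recover the classical fact that $K_*$ is the only stationary gain when $H_*$ is nonsingular. For a zero-sum game with a stabilizing saddle point, a further linear substitution gives
\[
f\simeq f(K_*)+\|W_+\|_F^2-\|W_-\|_F^2
\]
on the whole set of jointly stabilizing policies, where $W_+$ and $W_-$ are disjoint blocks of rows of $W$.\footnote{The chart depends on $K_*$ and mixes the gains of the two players. It describes the landscape, and is not a method for computing the saddle point.}

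Without a stationary point there is no center from which to build a chart. We instead split $\ca S$ as an interval times a level set of $f$, and then identify the level set.\footnote{Splitting along a normalized gradient flow is the argument of Ehresmann and Palais; see~\cite{rabier}.} Write $\ca L_c=f^{-1}(c)$.

\begin{lemma}
\label{lem:product}
Let $\ca I\supseteq f(\ca S)$ be an open interval. Suppose that $\|\bM_K\|$ is bounded away from zero on $f^{-1}(\ca I')$ for every compact $\ca I'\subset\ca I$. Let $g$ be the cost of a positive definite weight, and suppose that some $c\in\ca I$ has the property
\begin{multline}
\label{eq:good}
K\in\ca L_c,\quad \nabla g(K)=\lambda\nabla f(K)\\
\Longrightarrow\quad H^g_K-\lambda H_K\succ0.
\end{multline}
Then there is an analytic diffeomorphism $\ca S\to\ca I\times\bb R^{mn-1}$ whose first component is $f$.
\end{lemma}

\begin{proof}
Let $\phi_t$ be the flow of the analytic field ${\bf d}/(2\|\bM_K\|_F^2)$. By~\eqref{eq:d}, along this flow
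\[
\frac{df}{dt}=1,\qquad \Big|\frac{d\log g}{dt}\Big|\le\frac{\beta}{\|\bM_K\|_F}.
\]
While $f$ ranges over a compact subinterval of $\ca I$, the function $g$ stays bounded, so the trajectory stays in a compact subset of $\ca S$. Thus $\phi_t(K)$ exists whenever $f(K)+t\in\ca I$. In particular, $\ca L_c$ is a nonempty analytic hypersurface, and
\[
K\mapsto\big(f(K),\phi_{c-f(K)}(K)\big)
\]
is an analytic diffeomorphism from $\ca S$ onto $\ca I\times\ca L_c$.

The restriction of $g$ to $\ca L_c$ has compact sublevel sets, and so it has a critical point. Any critical point $K$ is stationary for some cost $g-\lambda f$. By~\eqref{eq:good} and Proposition~\ref{prop:basic}(b), $K$ is the unique global minimizer of that cost, and the Hessian there is positive definite. Since $f$ is constant on $\ca L_c$, $K$ is also the unique minimizer of $g$ on $\ca L_c$, and it is nondegenerate. So there is exactly one critical point, and F2 applies.
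\end{proof}

To find a level $c$ with property~\eqref{eq:good}, we use the semialgebraic sets
\[
\ca K_\pm=\{K\in\ca S:\nabla g(K)=\lambda\nabla f(K)\text{ with }\pm\lambda>0\}.
\]
Suppose that $f(\ca K_\pm)=\ca I$. By F1 there is a curve $c\mapsto K(c)\in\ca K_\pm\cap\ca L_c$ that is $C^1$ outside a finite set. Outside that set,\footnote{This use of a semialgebraic curve follows Milnor~\cite[\S3]{milnorSing}.}
\begin{equation}
\label{eq:curve}
\frac{d}{dc}\,g(K(c))=\lambda(c),\qquad\pm\lambda(c)>0.
\end{equation}

\begin{theorem}[Exponential Normal Form]
\label{thm:exp}
If $f$ is bounded below and has no stationary point, then $f\simeq\inf f+e^{W_{11}}$.
\end{theorem}

\begin{proof}
The infimum is not attained, so $\ca I=(\inf f,\infty)$ contains $f(\ca S)$. The first hypothesis of Lemma~\ref{lem:product} holds by Proposition~\ref{prop:almost}(c). Let $g$ be the cost of the weight $I$.

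Suppose that $f(\ca K_+)=\ca I$. By~\eqref{eq:curve}, $g(K(c))$ is increasing in $c$ near $\inf f$. So $K(c)$ stays in a compact subset of $\ca S$ as $c\downarrow\inf f$. Any limit point minimizes $f$, which is a contradiction.

Hence some level $\ca L_c$ with $c\in\ca I$ misses $\ca K_+$. On this level every multiplier satisfies $\lambda\le0$. Since $H_K\succeq0$, we get $H_K^g-\lambda H_K\succeq H_K^g\succ0$. Lemma~\ref{lem:product} applies, and we take $W_{11}=\log(f-\inf f)$.
\end{proof}

When $f$ is unbounded in both directions, the costs $g-\lambda f$ may have saddle points for multipliers of either sign. We exclude one sign by the choice of level, and the other by adapting $g$ to the steady states of the system.

\begin{theorem}[Linear Normal Form]
\label{thm:linear}
If $C$ has a sign change, then $f\simeq W_{11}$.
\end{theorem}

\begin{proof}
Replacing $C$ by $-C$ if necessary, we may assume that $\theta_i(1)>0>\theta_i(z_0)$. By Proposition~\ref{prop:almost}(b), the first hypothesis of Lemma~\ref{lem:product} holds with $\ca I=\bb R$.

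The space $\ca V_1$ has a real orthonormal basis $e_1,\dots,e_m$ in which the compression of $C$ is $\mathrm{diag}(\theta_j(1))$. Define a weight $C^g\succ0$ as the identity on $\ca V_1^\perp$, and by
\[
C^ge_j=\begin{cases}\theta_j(1)\,e_j&\text{if }\theta_j(1)>0,\\ e_j&\text{otherwise.}\end{cases}
\]

Suppose that $f(\ca K_-)=\bb R$. By~\eqref{eq:curve}, $g(K(c))$ is decreasing for large $c$. Then $K(c)$ stays in a compact subset of $\ca S$ while $f(K(c))\to\infty$, which is impossible. So some level $\ca L_c$ misses $\ca K_-$.

Let $K\in\ca L_c$ satisfy $\nabla g(K)=\lambda\nabla f(K)$; then $\lambda\ge0$. By Proposition~\ref{prop:almost}(a), the compressions of $C^g-\lambda C$ to $\ca V_1$ and to $\ca V_{z_0}$ both have the inertia of $H^g_K-\lambda H_K$. On $\ca V_{z_0}$ there are at least $i$ positive eigenvalues, because $C$ is negative definite on an $i$-dimensional subspace. On $\ca V_1$ the eigenvalues are
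\[
\begin{cases}(1-\lambda)\theta_j(1)&\text{if }\theta_j(1)>0,\\ 1-\lambda\theta_j(1)&\text{otherwise,}\end{cases}
\]
and the first case includes every $j\ge i$. If $\lambda\ge1$, at most $i-1$ of them would be positive. Hence $0\le\lambda<1$, and then all of them are positive. This proves~\eqref{eq:good}, and Lemma~\ref{lem:product} completes the proof.
\end{proof}

Theorems~\ref{thm:quadratic} and~\ref{thm:linear} account for almost all weights. The proof of the next statement is given in the Appendix.

\begin{theorem}[Generic Classification]
\label{thm:generic}
Fix $A$, $B$, $\bS$ and $S$; for example, $S=0$. For all $(Q,R)$ outside the zero set of a nonzero polynomial, either $C$ has a sign change, or $f$ has a stationary point with $H_*$ nonsingular. Thus, up to an additive constant, $f$ is equivalent to exactly one of $m+2$ functions: $W_{11}$, or
\[
\sum_{j=q+1}^m\|w_j\|^2-\sum_{j=1}^q\|w_j\|^2,\qquad q=0,\dots,m,
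\]
where $w_1,\dots,w_m$ are the rows of $W$.
\end{theorem}

\begin{remark}
The three normal forms also hold in continuous time, where $\ca S$ consists of the gains with $A_K$ Hurwitz and $A_KY_K+Y_KA_K^\top+\bS=0$. Choose $\alpha>0$ outside the spectrum of $A$, and put
\[
E'=\frac{\alpha E-G}{\sqrt{2\alpha}},\qquad G'=\frac{\alpha E+G}{\sqrt{2\alpha}}.
\]
In the coordinates $(E'\zeta,u)$, the map $G'$ defines a discrete-time system. The range of $J_K$ is the graph of its policy with gain $K'=\sqrt{2\alpha}\,K(\alpha I-A_K)^{-1}$, whose closed-loop matrix is the Cayley transform of $A_K$. So $K\mapsto K'$ is an analytic diffeomorphism between the two stabilizing sets. It preserves the cost, because $\Pi=J_KY_KJ_K^\top$ satisfies $E'\Pi E'^\top-G'\Pi G'^\top=\bS$. For the new system $\ca V_{-1}=\ker E$, so $H_*$ is congruent to $R$. Therefore $f\simeq f(K_*)+\Tr(W^\top RW)$ whenever $K_*$ is stationary. For positive weights this is an explicit and analytic version of~\cite[Cor.~7.4]{sontag}.
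\end{remark}

Finally, we return to policy gradient. The flow of $-{\bf d}$ is a Riemannian gradient flow of $f$.\footnote{Metrics weighted by powers of $Y_K$ were studied for the standard LQR in~\cite{bu2020ct}. Ours uses the second power and an extra factor depending on $K$.} Along it, the cost detects loss of stability for every choice of weights.

\begin{theorem}[Gradient Flow Analysis]
\label{thm:flow}
Let $K(t)$ be a maximal solution of $\dot K=-{\bf d}(K)$ in $\ca S$. Either it exists for all $t\ge0$, or $f(K(t))\to-\infty$. Moreover, $f(K(t))\to\inf f\in[-\infty,\infty)$ in the following cases:
\begin{enumerate}
\item for every $K(0)$, if $f$ is bounded below or $C$ has a sign change;
\item for almost every $K(0)$, if $f$ has a stationary point with $H_*$ nonsingular.
\end{enumerate}
\end{theorem}

\begin{proof}
The cost is nonincreasing along the solution, and there is nothing to prove if it tends to $-\infty$. Otherwise $\int\|\bM_{K(t)}\|_F^2\,dt<\infty$ by~\eqref{eq:d}. The second estimate in~\eqref{eq:d} and the Cauchy--Schwarz inequality then bound $g$ on bounded time intervals. So the solution exists for all $t\ge0$, and $\bM_{K(t_j)}\to0$ for some $t_j\to\infty$. Part (a) follows from Proposition~\ref{prop:almost}(b) and (c).

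In case (b), the Hessian at $K_*$ is nonsingular and $C_{K(t_j)}\to C$. By the implicit function theorem, the weights $C_{K(t_j)}$ have, for large $j$, stationary points that tend to $K_*$ and have nonsingular $H$. By Theorem~\ref{thm:quadratic} these are their only stationary points. Hence $K(t_j)\to K_*$.

Each crossing of a small spherical shell around $K_*$ lowers $f$ by at least a fixed amount, so in fact $K(t)\to K_*$. If $H_*\succ0$, then $K_*$ minimizes $f$. If not, $K_*$ is a hyperbolic equilibrium with an unstable direction, and $K(0)$ lies on its stable manifold, which has measure zero.
\end{proof}

\section{An Example}
\label{sec:example}
Let $m=n$, $A=\frac12I$, $B=R=I$ and $S=0$, with $Q$ and $\bS$ arbitrary. Then $\ca V_z=\{(x,(z-\frac12)x):x\in\bb C^n\}$, and
\[
\theta_i(z)=\frac{\lambda_i(Q)+|z-\frac12|^2}{1+|z-\frac12|^2}.
\]

Suppose first that $Q$ has no eigenvalue in $[-\frac94,-\frac14]$. Then $A_*+A_*^{-1}=2Q+\frac52I$ has a symmetric Schur solution $A_*$. Substitution shows that $K_*=\frac12I-A_*$ is stationary, with $H_*=\frac12A_*^{-1}$ and $X_*=H_*-I$. So $f$ has the quadratic normal form, and $q$ is the number of eigenvalues of $Q$ below $-\frac94$.

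Suppose next that $\lambda_1(Q)=-\frac14$. Applying the previous case to $Q+\varepsilon I$ and letting $\varepsilon\downarrow0$ gives $f\ge-\Tr\bS$. There is no stationary point, because $\theta_1(1)=0<\theta_1(-1)$. So $f$ has the exponential normal form. For $n=1$ and $\bS=1$,
\[
f(k)=-\frac12+\frac{1+2k}{2(3-2k)},\qquad -\frac12<k<\frac32.
\]

Finally, if some $\lambda_i(Q)$ lies in $(-\frac94,-\frac14)$, then $\theta_i(1)<0<\theta_i(-1)$, and $f$ has the linear normal form. The data printed in~\cite[\S V]{bu2020} are of this type, since $Q$ there has the eigenvalues $-1.1$ and $-1.53$. For those data, $f$ is a coordinate function on $\ca S\cong\bb R^{25}$; in particular, it has no local minimizer.

\section{Concluding Remarks}
\label{sec:conclusion}
We have determined the indefinite linear-quadratic cost up to analytic equivalence whenever it has a stationary point, whenever it is bounded below, and for generic weights. Changing signs covers the costs that are bounded above.

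Genericity cannot be dropped from this list. Add to the scalar example of \S\ref{sec:example} a second input that has weight $-1$ and does not act on the state. Then $f\simeq-\frac12+e^{w_1}-w_2^2$. This function has no stationary point, is unbounded in both directions, and has some disconnected level sets, so it is equivalent to none of our three forms. We have not classified such exceptional costs.

\begin{thebibliography}{99}
\bibitem{kalman} R.~E. Kalman, ``Contributions to the theory of optimal control,'' \emph{Bol. Soc. Mat. Mexicana}, vol.~5, pp.~102--119, 1960.
\bibitem{willems} J.~C. Willems, ``Least squares stationary optimal control and the algebraic Riccati equation,'' \emph{IEEE Trans. Automat. Control}, vol.~16, pp.~621--634, 1971.
\bibitem{lancaster} P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.
\bibitem{ionescu} V.~Ionescu, C.~Oar\u{a}, and M.~Weiss, \emph{Generalized Riccati Theory and Robust Control: A Popov Function Approach}. Wiley, 1999.
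\bibitem{fazel} M.~Fazel, R.~Ge, S.~M. Kakade, and M.~Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{Proc. ICML}, 2018.
\bibitem{bu2019lqr} J.~Bu, A.~Mesbahi, M.~Fazel, and M.~Mesbahi, ``LQR through the lens of first order methods: Discrete-time case,'' arXiv:1907.08921, 2019.
\bibitem{bu2020} J.~Bu and M.~Mesbahi, ``Global convergence of policy gradient algorithms for indefinite least squares stationary optimal control,'' arXiv:2002.05023, 2020.
\bibitem{zheng} Y.~Zheng, C.-F. Pai, and Y.~Tang, ``Benign nonconvex landscapes in optimal and robust control, Part II: Extended convex lifting,'' arXiv:2406.04001, 2024.
\bibitem{sontag} E.~D. Sontag, ``Smooth globally PLI functions are nonlinear least-squares, and so are their gradient-dominated cousins,'' arXiv:2608.08849, 2026.
\bibitem{boumal} N.~Boumal, C.~Criscitiello, and Q.~Rebjock, ``Smooth, globally Polyak--\L{}ojasiewicz functions are nonlinear least-squares,'' preprint, 2026.
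\bibitem{zhang} K.~Zhang, Z.~Yang, and T.~Ba\c{s}ar, ``Policy optimization provably converges to Nash equilibria in zero-sum linear quadratic games,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{bu2019games} J.~Bu, L.~J. Ratliff, and M.~Mesbahi, ``Global convergence of policy gradient for sequential zero-sum linear quadratic dynamic games,'' arXiv:1911.04672, 2019.
\bibitem{vdd} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{milnorMorse} J.~Milnor, \emph{Morse Theory}. Princeton University Press, 1963.
\bibitem{hirsch} M.~W. Hirsch, \emph{Differential Topology}. Springer, 1976.
\bibitem{bottcher} A.~B\"ottcher and B.~Silbermann, \emph{Analysis of Toeplitz Operators}, 2nd~ed. Springer, 2006.
\bibitem{meinrenken} E.~Meinrenken, ``Euler-like vector fields, normal forms, and isotropic embeddings,'' \emph{Indag. Math.}, vol.~32, pp.~224--245, 2021.
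\bibitem{rabier} P.~J. Rabier, ``Ehresmann fibrations and Palais--Smale conditions for morphisms of Finsler manifolds,'' \emph{Ann. of Math.}, vol.~146, pp.~647--691, 1997.
\bibitem{milnorSing} J.~Milnor, \emph{Singular Points of Complex Hypersurfaces}. Princeton University Press, 1968.
\bibitem{bu2020ct} J.~Bu, A.~Mesbahi, and M.~Mesbahi, ``Policy gradient-based algorithms for continuous-time linear quadratic control,'' arXiv:2006.09178, 2020.
\end{thebibliography}

\appendix
\subsection{Analysis of Generic Weights}
Here we prove Theorem~\ref{thm:generic}. The link between Toeplitz operators and stationary gains used below is classical~\cite{ionescu}; we include the short argument.

Call a weight \emph{exceptional} if it has neither a sign change nor a stationary point with $H_*$ nonsingular. For fixed $S$, the exceptional pairs $(Q,R)$ form a semialgebraic set. By F1, it suffices to show that this set has empty interior. We show that, for any $C$, the weight $C-\mu I$ is exceptional for at most countably many real $\mu$.

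The compression of $C-\mu I$ to $\ca V_z$ has the eigenvalues $\theta_i(z)-\mu$. Exclude the finitely many values
\[
\theta_i(1),\qquad\min_z\theta_i(z),\qquad\max_z\theta_i(z)
\]
of $\mu$. If $\min\theta_i<\mu<\max\theta_i$ for some $i$, then $C-\mu I$ has a sign change. We may therefore assume that $\theta_i(z)\ne\mu$ for all $i$ and $z$.

Let $\ca H\subset\ell^2(\bb N;\bb R^{n+m})$ be the Hilbert space of square-summable trajectories $\zeta_k=(x_k,u_k)$ with $x_0=0$. Let $\ca T$ be the compression to $\ca H$ of multiplication by $C$. This operator is bounded and self-adjoint, so it has at most countably many eigenvalues. Exclude these values of $\mu$ as well.

Fix $K_0\in\ca S$. The map $(\zeta_k)\mapsto(L_{K_0}\zeta_k)$ is an isomorphism from $\ca H$ onto $\ell^2(\bb N;\bb R^m)$. By Parseval's identity, it carries the quadratic form of $\ca T-\mu I$ to that of the block Toeplitz operator with symbol
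\[
\Lambda(z)^*(C-\mu I)\Lambda(z),\qquad\Lambda(z)=(L_{K_0}|_{\ca V_z})^{-1}.
\]
This symbol is continuous and nonsingular, so $\ca T-\mu I$ is Fredholm by F3. Being also self-adjoint and injective, it is invertible.

Consequently, from each $x_0$ there is a unique square-summable trajectory $\zeta$ such that
\begin{equation}
\label{eq:orth}
\sum_{k\ge0}\zeta_k^\top(C-\mu I)\eta_k=0\qquad\text{for all }\eta\in\ca H.
\end{equation}
It depends linearly on $x_0$, so $u_0=-K_*x_0$ for some matrix $K_*$. The space $\ca H$ is invariant under delay. Hence the tail $(\zeta_{k+1})_{k\ge0}$ also satisfies~\eqref{eq:orth}, and uniqueness gives $u_k=-K_*x_k$ for all $k$. All these trajectories are square-summable, so $K_*\in\ca S$.

The derivative of a closed-loop trajectory with respect to the gain belongs to $\ca H$. Thus~\eqref{eq:orth} shows that $K_*$ is stationary for $C-\mu I$. The matrix $H_*$ is nonsingular by Proposition~\ref{prop:almost}(a), so $C-\mu I$ is not exceptional.

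The list of functions now follows from Theorems~\ref{thm:quadratic} and~\ref{thm:linear}, after a congruence that brings $H_*$ to a diagonal matrix with entries $\pm1$. No two of them are equivalent: $W_{11}$ has no stationary point, and the others have one, of Morse index $nq$. \hfill$\square$

\end{document}
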